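# Online Sequential Channel Accessing With a Large SNR Cap: A Short Convergence Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user who senses channels sequentially must learn both a sensing order and a stopping rule. Yang et al. proposed the IE-OSP policy for this task. They stated that it converges to an optimal strategy with probability at least $(1-\delta)^{2(N-1)}$, and at least $(1-\delta)^{2(N-K)}$ if no channel is always idle. Here $N$ counts the channels, $K$ counts the sensing steps per slot, and $\delta$ is a confidence parameter. We give a short proof of both bounds for the unmodified policy on independent Rayleigh channels, provided that its SNR cap $q_{max}$ exceeds a threshold depending on the channel statistics, the sensing cost and $\delta$. The proof uses no concentration inequality. If all channels can be sensed in one slot with time to spare, any cap at least the largest mean SNR gives almost sure convergence. In general the proviso cannot be removed: the published bounds are false if the cap is only required to make larger SNR values improbable.**

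***Index Terms*—Opportunistic spectrum access, optimal stopping, interval estimation, convergence.**

## I. Introduction

Opportunistic spectrum access lets a secondary user examine several channels before it transmits. With known statistics, the best sensing order and access thresholds come from backward induction. With unknown statistics, the user's decisions also determine which channels it learns about, and a good channel may be abandoned after a few poor observations.

The IE-OSP policy of Yang et al. [1] runs the backward induction on upper confidence bounds. Let $P_{opt}$ be the probability that it converges to an optimal strategy. Their main result [1, Theorem 1] states that

$$P_{opt}\ge(1-\delta)^{2(N-1)},\qquad P_{opt}\ge(1-\delta)^{2(N-K)}\ \text{ if all }\theta_i<1, \tag{1}$$

where $\theta_i$ is the idle probability of channel $i$. The policy has a second parameter, a cap $q_{max}$ on the signal-to-noise ratio (SNR). In [1] it is taken large enough that the SNR rarely exceeds it.

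This paper makes two contributions.

First, we prove (1) for all channel statistics and every $\delta$, once $q_{max}$ is large enough in terms of those statistics, the sensing cost and $\delta$. In fact $P_{opt}\to1$ as $q_{max}\to\infty$. The idea is that the policy eventually predicts its own throughput correctly, so no order can continue to look better than the true optimum. Under a large cap, a rarely sensed channel would look better. Hence every channel is sensed many times, and the law of large numbers finishes the proof.

Second, we show that the proviso is needed. It asks more of $q_{max}$ than [1] does, and **under the weaker requirement of [1], statement (1) is false**. When $K<N$ and the last sensing step leaves time to transmit, $P_{opt}$ can be arbitrarily small for every $\delta$. We therefore prove a corrected form of the published theorem, with its policy and constants unchanged. We also record a change of confidence radius under which (1) holds whenever the cap is at least twice the largest mean SNR.

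Section II reviews related work and Section III gives the model. Section IV recalls the stopping recursion and identifies the gaps in the published argument. Section V contains the convergence proof, Section VI gives the counterexamples, and Section VII concludes.

## II. Related Work

The relevant studies fall into two groups.

### A. Control and Learning for Sequential Sensing

Sabharwal et al. [2] treat channel skipping as an optimal stopping problem, and Jiang et al. [3] optimize the sensing order, both with known statistics. For unknown statistics, Liu and Liu [4] obtain sublinear regret with explicit exploration phases. Agarwal et al. [5] combine optimism with monotonicity to bound regret in a broad class of probing problems.

These learning results concern other policies. We analyze IE-OSP itself, whose confidence level never changes. We know of no argument for (1) other than the one in [1].

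### B. Optimism and Incomplete Learning

Interval estimation goes back to Kaelbling [6]. Borkar and Varaiya [7] show that an adaptive controller identifies the system under the control it ends up using. Kumar and Becker [8] add an optimistic bias to obtain optimality. Even-Dar and Mansour [9] show that sufficiently large initial values make greedy Q-learning nearly optimal.

On the negative side, Banihashem et al. [10] prove that fixed-level confidence bounds can lose the best arm of a bandit with positive probability. Zhou et al. [11] study such absorption through the minima of the arms' scores.

Our convergence proof combines the identification idea of [7], [8] with the large-optimism idea of [9], with $q_{max}$ in the role of the initial value. Our counterexamples use the failure mechanism of [10], and the second compares score minima as in [11]. What we add is the application to IE-OSP, including failure probabilities large enough to contradict (1).

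## III. System Model and Problem Formulation

There are $N$ channels. In each slot, channel $i$ is idle with probability $\theta_i\in[0,1]$. Its SNR is $\gamma_iZ$, where $\gamma_i>0$ and $Z$ is exponential with mean one. All availabilities and SNRs are independent, across channels and across slots. Write $x=(\theta_i,\gamma_i)_{i\le N}$.

A sensing step takes a fraction $\beta\in(0,1)$ of a slot. Put $K=\min\{N,\lfloor1/\beta\rfloor\}$ and $c_k=1-k\beta$. Thus $c_1>0$, and only $c_K$ can vanish.

A strategy consists of an order $\Phi=(\phi_1,\dots,\phi_K)$ of distinct channels and thresholds $\Gamma_1,\dots,\Gamma_K$. At step $k$ the user senses $\phi_k$ and, if it is idle, probes its SNR $q$. If $q\ge\Gamma_k$, the user stops and earns $c_k\ln(1+q)$. Otherwise it continues. A channel contributes at most one observation per slot.

We use the standard equivalent description in which observations are drawn in advance (see, e.g., [10]). The $t$-th sensing of channel $i$ returns a Bernoulli$(\theta_i)$ variable $A_{i,t}$, and its $t$-th probe returns $\gamma_iZ_{i,t}$. All these variables are independent.

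We abbreviate $Q=q_{max}$ and always assume $Q\ge\max_i\gamma_i$. The SNR law is exactly exponential, as in the derivation of the optimal strategy in [1], so $Q$ enters only through the policy.

A policy *converges* if, from some slot on, it uses only optimal orders, and the difference between its thresholds and the optimal thresholds of the order in use tends to zero. Its expected throughput per slot then tends to the optimum.

## IV. Understanding the Convergence Problem

### A. Optimal Strategy Under Known Statistics

If continuing is worth $\lambda\ge0$, a channel with parameters $(\theta,\gamma)$ at step $k$ is worth

$$\begin{aligned}F_k(\lambda;\theta,\gamma)&=\lambda+\theta\,E\big[(c_k\ln(1+\gamma Z)-\lambda)^+\big]\\&=(1-\theta)\lambda+\theta\,E\big[\max\{\lambda,c_k\ln(1+\gamma Z)\}\big].\end{aligned}\tag{2}$$

For an order $\Phi$, backward induction gives the values $\Lambda_k=\Lambda_k(\Phi,x)$ and the optimal thresholds:

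$$\Lambda_{K+1}=0,\quad \Lambda_k=F_k(\Lambda_{k+1};\theta_{\phi_k},\gamma_{\phi_k}),\quad \Gamma_k=e^{\Lambda_{k+1}/c_k}-1\ \ (k<K),\quad\Gamma_K=0.\tag{3}$$

These are equations (4)–(6) of [1]. Let $W(\Phi,x)=\Lambda_1$ and $V^*=\max_\Phi W(\Phi,x)$. An order attaining $V^*$ is *optimal*, and we fix one such order $\Phi^*$.

By (2), $F_k$ is continuous and nondecreasing in each argument, so $W(\Phi,\cdot)$ is too. Also $F_k\ge\lambda$, with equality if $\theta=0$ or $c_k=0$. Finally,

$$F_k(0;\theta,\gamma)=c_k\theta f(\gamma),\qquad f(\gamma)=E[\ln(1+\gamma Z)],$$

and $f$ increases strictly from $0$ to $\infty$.

### B. Challenges

The argument in [1] consists of Hoeffding's inequality, a confidence corollary, a lemma on one overestimated channel, and a binomial expansion. It leaves two gaps.

1. It assumes that the strategy settles to a limit.
2. It applies a fixed-sample confidence bound to the abandoned channels. Those channels and their final sample sizes are selected by the data, since a channel is abandoned when its estimate is low.

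The proof below closes the first gap and avoids confidence statements altogether.

## V. IE-OSP Algorithm

### A. Algorithm Description

Let $r_n=\sqrt{\ln(1/\delta)/(2n)}$ with $\delta\in(0,1)$, and let $r_0=\infty$. Suppose channel $i$ has been sensed $n$ times and probed $h\le n$ times. Let $\hat\theta_{i,n}$ and $\hat\gamma_{i,n}$ be its idle frequency and average probed SNR, with empty averages set to zero. Its upper bounds are

$$\theta^u_{i,n}=\min\{1,\hat\theta_{i,n}+r_n\},\qquad\gamma^u_{i,n}=\min\{Q,\hat\gamma_{i,n}+Qr_h\}.\tag{4}$$

Both are always positive.

IE-OSP begins with a finite initialization, during which a channel is not sensed again once it has been found idle. In each later slot $j$, let $x(j)$ be the vector of current bounds (4). The policy chooses an order maximizing $W(\cdot,x(j))$, with ties broken arbitrarily. It uses the thresholds (3) computed from $x(j)$.

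### B. Convergence Analysis

***Theorem 1:*** *Fix $x$, $\beta$ and $\delta$.*

*(a) Suppose $K=N$, and either $c_K>0$ or all $\theta_i<1$. Then $P_{opt}=1$ for every $Q\ge\max_i\gamma_i$.*

*(b) In all cases, for every $p<1$ there is $Q_0=Q_0(x,\beta,\delta,p)$ such that $P_{opt}\ge p$ for every $Q\ge Q_0$.*

*In particular, both bounds in (1) hold for $Q\ge Q_0(x,\beta,\delta,(1-\delta)^2)$.*

Besides the strong law of large numbers, we need one textbook fact.

***Lemma 1*** *(Lévy's Borel–Cantelli lemma [12, §12.15]): Let $(\mathcal F_j)$ be a filtration and let $B_j\in\mathcal F_j$. Almost surely, if $\sum_j\Pr[B_j\mid\mathcal F_{j-1}]=\infty$, then infinitely many $B_j$ occur.*

Call an order *recurrent* if the policy uses it infinitely often. There are finitely many orders, so eventually only recurrent ones are used.

***Lemma 2:*** *Almost surely, $x(j)$ has a limit $x^\infty$, and every recurrent order $\Phi$ satisfies:*

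*(i) $\phi_k$ is sensed infinitely often, if $c_k>0$ or all $\theta_i<1$;*

*(ii) $\Lambda_k(\Phi,x^\infty)=\Lambda_k(\Phi,x)$ for every $k$;*

*(iii) $W(\Phi,x)\ge W(\Phi',x^\infty)$ for every order $\Phi'$.*

*Proof:* Each bound in (4) either stops changing or, by the strong law, tends to the true parameter. Hence $x^\infty$ exists.

(i) Suppose $\phi_k$ is sensed finitely often. Its bounds then freeze at some $\theta',\gamma'>0$. Put $b=c_k\theta'f(\gamma')$. In every late slot that uses $\Phi$, the computed thresholds satisfy $\Gamma_l\ge\Lambda_{l+1}\ge\Lambda_k\ge b$ for $l<k$. Given the past and the chosen strategy, step $k$ is therefore reached with probability at least

$$\prod_{l<k}\big(1-\theta_{\phi_l}e^{-b/\gamma_{\phi_l}}\big).$$

This number does not depend on the slot, and it is positive under either hypothesis. Lemma 1, applied for each channel to the events that it is sensed, gives a contradiction.

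(ii) A channel sensed infinitely often defines the same maps $F_k$ under $x^\infty$ as under $x$. Indeed, its idle probability is learned. If that probability is positive, its mean SNR is learned too, and otherwise the SNR does not affect $F_k$. By (i), this covers every step with $c_k>0$. A step with $c_k=0$ is the identity map under all parameters.

(iii) Let $j\to\infty$ in $W(\Phi,x(j))\ge W(\Phi',x(j))$ along the slots that use $\Phi$, and apply (ii). ∎

*Proof of Theorem 1:* By (ii), the thresholds of each recurrent order tend to their correct values. It suffices to show that every recurrent order is optimal.

(a) A recurrent order contains all the channels, so by (i) all are sensed infinitely often. As in the proof of (ii), $W(\cdot,x^\infty)=W(\cdot,x)$. Now (iii) gives optimality.

(b) By continuity, choose $\varepsilon\in(0,1)$ such that

$$W(\Phi^*,(1-\varepsilon)x)>W(\Phi,x)\quad\text{for every suboptimal }\Phi.\tag{5}$$

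By the strong law, choose $n$ with $r_n\le1$ such that, with probability at least $p$,

$$\hat\theta_{i,t}\ge(1-\varepsilon)\theta_i\ \text{ and }\ \hat\gamma_{i,t}\ge(1-\varepsilon)\gamma_i\quad\text{whenever }t\ge n\text{ and }\theta_i>0.\tag{6}$$

Neither choice involves $Q$. Now choose $Q_0\ge\max_i\gamma_i$ with

$$c_1r_nf(Q_0r_n)>V^*,\tag{7}$$

and let $Q\ge Q_0$.

If a channel were sensed at most $n$ times, its final bounds would be at least $r_n$ and $Qr_n$. By (7), an order $\Phi'$ starting with it would have $W(\Phi',x^\infty)>V^*$, contradicting (iii). So, almost surely, every channel is sensed more than $n$ times.

On the event (6), it follows that $x^\infty\ge(1-\varepsilon)x$ on every channel with $\theta_i>0$. The other channels contribute nothing under $(1-\varepsilon)x$. By (iii) and monotonicity, every recurrent $\Phi$ satisfies

$$W(\Phi,x)\ge W(\Phi^*,x^\infty)\ge W(\Phi^*,(1-\varepsilon)x),$$

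so it is optimal by (5).

Finally, a bound in (1) with a positive exponent is at most $(1-\delta)^2$ and follows from (b). A zero exponent means either $N=1$, or $K=N$ with all $\theta_i<1$. Both cases fall under (a). ∎

*Remark:* The throughput experiments of [1] have $N\le7$ and $\beta=0.1$, so they lie in case (a). The threshold $Q_0$ in (b) may be very large and is not meant as a tuning rule.

## VI. Limits of the Guarantee

Theorem 1 does not depend on this section. Here we use the central limit theorem, the Hewitt–Savage zero–one law, and the law of the iterated logarithm [13]. For $\theta_i=1/2$, the last of these says that almost surely

$$\liminf_{n\to\infty}\frac{\hat\theta_{i,n}-1/2}{\sqrt{\ln\ln n/(2n)}}=-1.$$

Hence, whatever $\delta$ is, almost surely

$$\theta^u_{i,n}<1/2\quad\text{for infinitely many }n.\tag{8}$$

We also use Hoeffding's inequality [14] in the form $\Pr[\hat\theta_{i,n}\le\theta_i-u]\le e^{-2nu^2}$ for $u>0$.

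### A. A Negligible SNR Tail Is Not Enough

***Theorem 2:*** *Let $K<N$, $c_K>0$ and $\delta,\eta\in(0,1)$. There exist statistics with all $\theta_i\in(0,1)$, and a cap $Q$ that each channel's SNR exceeds with probability at most $\eta$, such that with probability at least $1-\eta$ IE-OSP uses an optimal order in only finitely many slots.*

*Proof:* Put $L=\ln Q$. Channels $1,\dots,K$ are *strong*, with parameters $(1/2,Q/L)$. The others are *weak*, with parameters $(s,\sqrt Q)$, where $s<1$ is chosen in Step 1. We take $Q$ large last. The tail probabilities $e^{-Q/\gamma_i}$ then tend to zero.

*Step 1: An event that does not involve $Q$.* We choose $m\in(0,1/2)$, $s\in(2m,1)$ and $d,z\in(0,1)$ so that each of the following fails with probability at most $\eta/4$:

- (E1) $\theta^u_{1,n}<m$ for some $n$ at or after the first idle observation of channel 1.
- (E2) $\theta^u_{i,n}\ge2m$ for every weak $i$ and every $n$.
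- (E3) $|\theta^u_{i,n}-m|\ge d$ for every strong $i$ and every $n$.
- (E4) $(Z_{i,1}+\dots+Z_{i,h})/h\ge z$ for every $i$ and every $h\ge1$.

By (8), any $m$ close enough to $1/2$ works for (E1). Choose it outside the countable set of possible values of $\theta^u$. For one weak channel, (E2) fails with probability at most

$$\sum_{n\ge1}\min\{n(1-s),\,e^{-2n(s-2m)^2}\},$$

which tends to zero as $s\uparrow1$ by dominated convergence. The sequences in (E3) avoid $m$ and tend to $1/2$. Those in (E4) are positive and tend to $1$. So small $d$ and $z$ suffice.

*Step 2: Comparing orders.* By (2), $F_k$ is strictly increasing in $\lambda$, because $Z$ has mass arbitrarily near zero. Thus a change that raises $\Lambda_k$ and keeps the first $k-1$ channels also raises $W$.

Since $|\ln(1+\gamma Z)-\ln(1+\gamma)|\le|\ln Z|$ and $E|\ln Z|<\infty$, we have, uniformly,

$$F_k(\lambda;\theta,\gamma)=\lambda+\theta\big(c_k\ln(1+\gamma)-\lambda\big)^++O(1).\tag{9}$$

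When all SNR parameters are at most $Q$, backward induction gives $\Lambda_k\le c_kL+O(1)$. Hence

$$D_k:=c_kL-\Lambda_{k+1}\ge\min\{\beta,c_K\}L-O(1).$$

Under the true statistics, a strong channel at step $k$ adds $D_k/2+o(L)$ to $\Lambda_{k+1}$. A weak one adds at most $sD_k/2+O(1)$. An order containing a weak channel omits a strong one, and for large $Q$ exchanging the two improves it. So every optimal order consists of the $K$ strong channels.

*Step 3: The policy's choice.* Assume (E1)–(E4). Then $z\gamma_i\le\gamma^u_{i,n}\le Q$. Uniformly in $n$, the quantity $\ln(1+\gamma^u_{i,n})$ is therefore $L+o(L)$ for strong channels and at least $L/2-O(1)$ for weak ones.

Call a strong channel *low* if its current $\theta^u$ is below $m$, and *high* otherwise. We claim that, for large $Q$, whenever a low channel exists the chosen order omits a low channel. Suppose instead that the order contains all the low channels. One of three cases applies, and we evaluate each by (9) under $x(j)$.

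1. A high channel is omitted. Putting it in place of a low channel at step $k$ raises $\Lambda_k$ by at least $2dD_k-o(L)$.
2. The order consists of the strong channels, and a low channel at step $k$ directly precedes a high one. If their idle bounds are $\theta<\theta'$, swapping them raises $\Lambda_k$ by $(\theta'-\theta)(c_k-c_{k+1})L+o(L)\ge2d\beta L-o(L)$.
3. The order consists of the strong channels, and the last is low. By (E2) and (E3), replacing it by a weak channel raises $\Lambda_K$ by at least $mc_KL-(m-d)c_KL-O(1)=dc_KL-O(1)$.

The error terms are uniform over slots and over outcomes satisfying (E1)–(E4). For large $Q$, each case contradicts the maximality of the chosen order. This proves the claim.

*Step 4: Failure.* An omitted channel is not updated. So if a low channel exists in one slot after initialization, one exists and is omitted in every later slot. If none ever exists, then (E1) shows that channel 1 is sensed only finitely often. By Lemma 2(i), it then belongs to no recurrent order. In both cases every sufficiently late order omits a strong channel, and is suboptimal by Step 2. ∎

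For small $\eta$, this contradicts both bounds in (1). A suboptimal order loses a fixed amount of expected throughput whatever its thresholds are. So (1) also fails if convergence is required only of the throughput, and the expected regret on these instances is linear.

### B. Knowing the Mean SNRs Is Not Enough

Theorem 2 uses very large SNRs. The next example works at any SNR. It shows that $Q_0$ must in general depend on the idle probabilities.

***Theorem 3:*** *Let $N=2$, $K=1$, $\gamma_1=\gamma_2=\gamma$, $\theta_2=1/2$ and $\delta,\eta\in(0,1)$. For every sufficiently large $Q$, there is $\theta_1\in(1/2,1)$ with $P_{opt}\le1/2+\eta$.*

For $\delta=0.1$, (1) would give $P_{opt}\ge0.81$.

*Proof:* The policy senses a channel with the larger index $I_{i,n}=\theta^u_{i,n}f(\gamma^u_{i,n})$. Put $M_i=\inf_nI_{i,n}$. First let $\theta_1=1/2$, so that both index sequences tend to $v=f(\gamma)/2$.

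Condition on the availabilities. The values of $n$ in (8) give infinitely many distinct probe counts. Along these counts, the probability of $\gamma^u_{i,n}<\gamma$ has a positive limit, by the central limit theorem. This inequality thus holds infinitely often with positive probability, and hence almost surely by the Hewitt–Savage law. Therefore $M_i<v$, and the infimum is attained.

Let $G$ be the event that $f(Q)\inf_n\theta^u_{i,n}\ge v$ for both $i$. These infima are positive and do not involve $Q$, so $\Pr[G]\ge1-\eta$ for large $Q$. On $G$, each $M_i$ is attained where $\gamma^u_{i,n}<Q$. Restricted to $\{\gamma^u_{i,n}<Q\}$, the law of $I_{i,n}$ has no atoms. Independence then gives $M_1\ne M_2$ almost surely on $G$, and symmetry gives $\Pr[G,\,M_1<M_2]\ge(1-\eta)/2$.

Consequently, for some fixed $n_1$, the event

$$H=\{\gamma^u_{1,n}<Q\text{ and }I_{1,n}<M_2\text{ for some }n\le n_1\}$$

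has probability greater than $1/2-\eta$. It involves only $n_1$ availabilities of channel 1, so its probability is continuous in $\theta_1$. The inequality therefore persists for some $\theta_1\in(1/2,1)$, for which channel 1 is the unique optimum.

On $H$, channel 1 has been probed by its $n$-th sensing, so initialization does not take its count past $n$. At count $n$, its index is below every index of channel 2. Hence it is sensed at most $n$ times. ∎

### C. Discussion

*1) Removing the dependence on the instance:* One may instead make the bounds (4) valid for all sample sizes at once. This is a standard device in bandit analysis (see, e.g., [15]).

***Proposition 1:*** *Replace the radius in (4) by $r_n=\sqrt{\ln(Kn(n+1)/\delta)/(2n)}$. The modified policy satisfies (1) for all statistics and every $Q\ge2\max_i\gamma_i$.*

*Proof:* Lemma 2 and Theorem 1(a) use only $r_n>0$ and $r_n\to0$, so they still hold. It remains to show $P_{opt}\ge(1-\delta)^2$.

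For $t\ge0$ we have $E[e^{-t(Z-1)}]=e^t/(1+t)\le e^{t^2/2}$. By Markov's inequality, an average of $n$ copies of $Z$ is below $1-2r_n$ with probability at most $e^{-2nr_n^2}$. Together with $Q\ge2\gamma_i$ and Hoeffding's inequality, this shows that either bound in (4), when based on $n$ samples, is below its true parameter with probability at most $\delta/(Kn(n+1))$. The sum over $n$ is $\delta/K$.

The $2K$ sample sequences of the channels in $\Phi^*$ are independent. So with probability at least $(1-\delta/K)^{2K}\ge(1-\delta)^2$, none of their bounds is ever too low. Lemma 2(iii) then gives $W(\Phi,x)\ge W(\Phi^*,x^\infty)\ge V^*$ for every recurrent $\Phi$. ∎

*2) The boundary case:* When $c_K>0$, Theorems 1(a) and 2 show that the original policy satisfies (1) for all statistics and all $Q\ge\max_i\gamma_i$ if and only if $K=N$. When $c_K=0$, Theorem 1 and Proposition 1 apply as stated, but we do not claim this equivalence.

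## VII. Conclusion

In the limit, the true value of any order that IE-OSP keeps using is at least the estimated value of every order. Together with the strong law, this inequality gives the published convergence bounds for a sufficiently large, instance-dependent SNR cap. It gives almost sure convergence when all channels can be sensed in one slot with time to spare. With a cap that only makes the SNR tail negligible, the published bounds are false. A slowly growing confidence level restores them for any cap at least twice the largest mean SNR. The smallest cap that suffices for the original policy remains to be determined.
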